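# A Short Proof That Optimal Sequential Commitment to Mixed Strategies and Utility Transfers Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld [14] classified the complexity of Stackelberg games in which a commitment includes nonnegative, outcome-conditional payments. Their most involved reduction shows that the leader's problem is NP-hard when three players commit in sequence to mixed strategies. We give a short proof directly from satisfiability. Two players choose literals, the third chooses a clause, and a satisfying assignment is read off by comparing the leader's probabilities of opposite literals. Hardness holds even for zero-sum games with utilities in $\{0,\pm1,\pm2\}$. We also prove the rest of the classification. In particular, we replace the linear programs for three-player sequential pure commitment by a closed formula, and we verify the linear program for commitment with signaling by a single deviation argument.

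**Keywords:** Stackelberg Games; Utility Transfers; Satisfiability; NP-Hardness; Linear Programming

## 1 Introduction

The advantage of moving first has been studied since von Stackelberg [15], and von Stengel and Zamir [16] analyzed it for mixed strategies. Conitzer and Sandholm [5] showed that an optimal mixed commitment is easy to compute with two players, but NP-hard to compute when three players commit in turn. Sauerberg and Oesterheld [14] then allowed commitments to include payments, and showed that the three-player problem remains hard.

Payments complicate such a reduction, because a leader whose strategy almost encodes a solution might pay the followers to accept it. The proof in [14] controls this with a chain of estimates. In this paper, we use a game in which only the signs of certain expected payoffs matter, so there is nothing to estimate.

| | $z_1$ | $\bar z_1$ | $z_2$ | $\bar z_2$ |
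|---|---|---|---|---|
| $z_1$ | $1$ | $0$ | $0$ | $0$ |
| $\bar z_1$ | $-1$ | $0$ | $0$ | $0$ |
| $z_2$ | $0$ | $0$ | $0$ | $-1$ |
| $\bar z_2$ | $0$ | $0$ | $0$ | $1$ |

*Table 1: The common payoff of Players 1 (rows) and 2 (columns) when Player 3 chooses the clause $z_1\vee\bar z_2$.*

For example, consider Table 1. The first column has positive expected payoff exactly when the leader plays $z_1$ more often than $\bar z_1$. The last has positive expected payoff exactly when she plays $\bar z_2$ more often than $z_2$. Thus the first two players can profit against this clause only if the leader favors one of its literals, however slightly. Player 3 pays for their gains, so the game is zero-sum. If both followers can secure zero, no system of transfers leaves the leader with a profit.

### 1.1 Contributions

The paper [14] does not single out one theorem. We take as its main theorem the hardness of sequential mixed commitment, but we also prove every other entry of its three summary tables. Our theorem numbers agree with theirs, except that our Theorem 5.1 corresponds to their Corollary 5.1.1.

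In Section 3, we consider games without signaling or private information.

- We prove the main theorem: sequential mixed commitment with payments is NP-hard for three players, even in zero-sum games (Theorem 3.5). The proof needs only the definitions in Section 2 and the NP-hardness of SAT.
- For three-player sequential pure commitment, we give a formula for the leader's optimal utility that can be evaluated in linearly many arithmetic operations (Theorem 3.4).

In Section 4, we consider signaling with any number of players and no private types.

- We show directly that one linear program (LP) finds an optimal mixed commitment (Theorem 4.1). This replaces the successive transformations of signaling schemes in [14, Lemma C.1].

In Section 5, we consider Bayesian games. The proofs there, and those in Sections 3.1 and 3.2, are compact versions of known arguments, included for completeness. Three of them are sketched in the main text and given in full in the appendices.

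### 1.2 Related Work

The closest proof is that of [14, Theorem 3.5], which adapts the reduction from Balanced Vertex Cover in [5]. It scales two players' utilities down to at most $|V|^{-5}$. It then shows in turn that each vertex receives almost its share of probability, that little probability is lost to collisions, that each of the two players concentrates on half of the vertices, and that the leader's half is a cover.

A related problem is to compute the minmax value of a three-player game. Borgs et al. [2] proved it hard to approximate by a reduction from 3-colorability, and Hansen et al. [12] gave a variant based on cliques. Such a gap result could also be used to prove Theorem 3.5. However, these reductions too must show that the strategies are nearly uniform over vertices or labels before decoding them. Ours decodes every strategy that earns the leader a positive utility, without any such step.

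Several of our ingredients are familiar. Literals and clauses serve as actions in Conitzer and Sandholm's reduction for Nash equilibria [6]. Having one player hold an assignment while another points to a satisfying literal is standard in extensive-form team games; see [3, 17]. There, the game tree supplies a separate decision for each variable. Our contribution is the signed payoff of Table 1, which lets one mixed strategy in a normal-form game play that role.

Bounding the leader's utility by total welfare minus the followers' guarantees is also a known idea. It underlies [14, Theorem 3.1] and appears in Geffner's work on sender-receiver games [9]. The off-path payments in Theorem 3.4 are taken from [14], as is the LP of Section 4, which extends that of Conitzer and Korzhyk [4]. Our verification of that LP is the usual argument for correlated equilibria [1] with payments added; see [8] for payments in persuasion.

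## 2 Preliminaries

### 2.1 Normal-Form Games

A game has players $1,\dots,n$, finite action sets $A_i$, and utility functions $u_i$ on the set of outcomes $A=A_1\times\dots\times A_n$. Utilities are rational numbers listed explicitly, and they extend to mixed strategies by expectation. The game is **zero-sum** if $\sum_i u_i(a)=0$ for every $a\in A$.

We use two outside results: SAT is NP-complete [7], and linear programs can be solved in polynomial time [13].

### 2.2 Commitment Games with Payments

We use the model of [14]. Player 1, the **leader**, publicly commits to a strategy and to a payment $P_i(a)\ge 0$ for each follower $i$ and outcome $a$. The strategy must be a single action under **pure commitment**, and may be any mixture under **mixed commitment**. A lone follower chooses a best response and breaks ties in the leader's favor. For several followers there are two settings.

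- Under **single commitment**, the followers play a Nash equilibrium of the induced game that is best for the leader.
- Under **sequential commitment**, Player 2 makes an optimal commitment to his own strategy and to payments to later players, and so on. The last player simply chooses a best response. Player $i$ breaks ties in favor of Player $i-1$, then Player $i-2$, and so on.

We write $v_i$ for Player $i$'s expected utility in the resulting play, including all transfers. Since transfers cancel,

$$\sum_i v_i=\mathbb E\Big[\sum_i u_i(a)\Big]. \tag{1}$$

Our hardness results concern deciding whether the leader can reach a given utility. For the main theorem, we also treat the problem of finding the commitment itself.

## 3 Nash Equilibria

We first consider games without signaling or types. All of our reductions start from the following problem.

**Problem 3.1 (SAT).** The input is a formula $\varphi$ on $N\ge1$ variables, given as a nonempty family of nonempty clauses. Each clause is a subset of the set $L$ of $2N$ literals. Decide whether some set of literals meets every clause and contains no opposite pair $\ell,\bar\ell$.

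### 3.1 Two Players

**Theorem 3.1.** *In a two-player game, the best utility that the leader can obtain with payments and the pure action $a$ is*

$$\max_b\,(u_1+u_2)(a,b)-\max_b u_2(a,b).$$

*Hence an optimal pure commitment can be found in $O(|A|)$ arithmetic operations.*

*Proof.* The follower gets at least the second maximum, so (1) gives the upper bound. To attain it, choose $b^*$ attaining the first maximum and pay $\max_b u_2(a,b)-u_2(a,b^*)$ at $(a,b^*)$ only. Then $b^*$ is a best response, and tiebreaking can only help the leader. ∎

The mixed case was first solved by Gupta and Schewe [10]. We derive it from the LP in Section 4.

**Theorem 3.2.** *In a two-player game, an optimal mixed commitment with payments can be found in polynomial time.*

### 3.2 More than Two Players, Single Commitment

**Theorem 3.3.** *Under single commitment, the leader's problem is NP-hard, even with three players and one leader action.*

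*Proof Sketch.* We use a reduced form of the game in [6]. The leader profits when the followers play compatible literals, and either follower can exploit a clause that the other's support misses. See Appendix A. ∎

### 3.3 More than Two Players, Sequential Commitment

We begin with pure commitment. For actions $a\in A_1$ and $b\in A_2$, define

$$\alpha=\max_{b'\ne b}\min_c u_2(a,b',c),\qquad \beta=\max_c u_3(a,b,c),\qquad \gamma=\max_c\,(u_2+u_3)(a,b,c),$$

where $\alpha=-\infty$ if Player 2 has only one action. Let $K(a,b)=\max\{\alpha+\beta,\gamma\}$. This turns out to be the total utility that the leader must leave to the followers.

**Theorem 3.4.** *When three players commit sequentially to pure actions and payments, the leader's optimal utility is*

$$\max_{(a,b,c)\in A}\big[(u_1+u_2+u_3)(a,b,c)-K(a,b)\big].$$

*An optimal commitment can be found in $O(|A|)$ arithmetic operations.*

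*Proof.* **Upper bound.** Suppose that a commitment leads to $(a,b,c)$. Let $f$ and $g$ be the utilities of Players 2 and 3 after $(a,b)$, as functions of Player 3's action, with the leader's payments included. Player 3 gets $v_3\ge\max g\ge\beta$. Player 2 gets $v_2\ge\alpha$, since he could choose another action and pay nothing. By Theorem 3.1, he also gets $v_2\ge\max(f+g)-\max g$. Thus $v_2+v_3$ is at least $\alpha+\beta$, and also at least $\max(f+g)\ge\gamma$. Now apply (1).

**Lower bound.** Fix $(a,b,c)$ and write $K=K(a,b)$. The leader plays $a$ and makes only the following promises.

- At $(a,b,c)$, she pays Player 2 the amount $K-(u_2+u_3)(a,b,c)\ge0$.
- For each $b'\neq b$, she picks $c_{b'}$ minimizing $u_2(a,b',\cdot)$ and pays Player 3 the amount $4\max_{i,o}|u_i(o)|$ at $(a,b',c_{b'})$, where $o$ ranges over outcomes.

After $b'\ne b$, the action $c_{b'}$ maximizes both Player 3's utility and the followers' total utility. By Theorem 3.1, $b'$ is therefore worth $u_2(a,b',c_{b'})\le\alpha$ to Player 2. By the same theorem, $b$ is worth $K-\beta\ge\alpha$ to him.

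Suppose Player 2 plays $b$ and pays $\beta-u_3(a,b,c)$ at $(a,b,c)$ only. Then $c$ is a best response for Player 3, and it gives Player 2 his optimal utility $K-\beta$. Both followers break their remaining ties in the leader's favor. So she gets at least her utility at this outcome, which is $(u_1+u_2+u_3)(a,b,c)-K$.

For each $a$, all values of $\alpha$ come from the two largest of the numbers $\min_c u_2(a,b',c)$. The whole computation therefore takes linearly many operations. ∎

We now turn to the main theorem.

**Theorem 3.5 (Main Theorem).** *When players commit sequentially to mixed strategies and payments, it is NP-hard to find an optimal commitment for the leader, or to decide whether she can obtain positive utility. This holds even for three-player zero-sum games with utilities in $\{0,\pm1,\pm2\}$.*

*Proof.* Given $\varphi$, let Players 1 and 2 choose literals $a$ and $b$, and let Player 3 choose a clause $C$. The utilities are $(u_1,u_2,u_3)=(s,s,-2s)$, where

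$$s(a,b,C)=\begin{cases}1&\text{if } b\in C\text{ and }a=b,\\ -1&\text{if } b\in C\text{ and }a=\bar b,\\ 0&\text{otherwise.}\end{cases}$$

This game has polynomial size. For a leader mixture $x$, put $d(\ell)=x(\ell)-x(\bar\ell)$. If Player 2 uses the mixture $y$, then

$$s(x,y,C)=\sum_{\ell\in C}y(\ell)\,d(\ell). \tag{2}$$

**If $\varphi$ is satisfiable, the leader can obtain at least $1/N^2$.** She mixes uniformly over the set $T$ of $N$ true literals of a satisfying assignment and pays nothing. Player 2 could copy her mixture and pay nothing, in which case (2) equals $|C\cap T|/N^2\ge1/N^2$ for every clause $C$. So his optimal commitment gives $v_2\ge1/N^2$. Since $u_1=u_2$, the leader pays nothing, and Player 2 receives nothing, we have $v_1\ge v_2$.

**If a commitment gives the leader positive utility, then $D=\{\ell:d(\ell)>0\}$ meets every clause.** Suppose $D$ misses a clause $C$. By (2), Player 3 secures $0$ by playing $C$, whatever $y$ is. Player 2 secures $0$ by paying nothing and playing a literal with $d(\ell)\ge0$, which exists because $d(\bar\ell)=-d(\ell)$. Payments they receive can only add to these guarantees. The game is zero-sum, so (1) gives $v_1=-v_2-v_3\le0$.

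The set $D$ contains no opposite pair. Hence the leader can obtain positive utility exactly when $\varphi$ is satisfiable. Moreover, we can decide satisfiability from an optimal commitment by checking whether its set $D$ meets every clause. ∎

The proof does not use the tiebreaking rules. It also remains valid when payments are forbidden, so it reproves the three-player hardness theorem of [5].

## 4 Correlated Equilibria

We now let the leader commit to a joint distribution over her action and a private message for each follower, using any finite message sets. Payments may depend on the outcome and on all messages. The followers then act simultaneously, in an equilibrium that is best for the leader. The optimal commitment constructed below only recommends actions and pays for obedience. It is therefore also optimal in the model restricted to such commitments.

**Theorem 4.1.** *For any number of players, an optimal commitment to a mixed strategy, payments, and a signaling scheme can be found in polynomial time.*

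*Proof.* Consider the following LP, whose variables are a probability distribution $p$ on $A$ and numbers $t_i(b)$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{a\in A}p(a)u_1(a)-\sum_{i\ge2}\sum_{b\in A_i}t_i(b)\\
\text{subject to}\quad&t_i(b)\ge\sum_{a:\,a_i=b}p(a)\big[u_i(b',a_{-i})-u_i(a)\big]\qquad(i\ge2;\ b,b'\in A_i).
\end{aligned}\tag{3}
$$

Taking $b'=b$ shows that $t_i(b)\geq 0$. The LP is feasible, bounded, and of polynomial size.

Take any commitment and any equilibrium that follows it. Let $p$ be the distribution of the outcome, and let $t_i(b)=\mathbb E[P_i\cdot\mathbf 1\{a_i=b\}]$. Follower $i$ could deviate by playing $b'$ whenever he would have played $b$. His expected base utility would change by the right side of the constraint, and he would lose at most $t_i(b)$ in expected payments. The deviation is not profitable, so $(p,t)$ is feasible. Its objective value is the leader's utility.

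Conversely, take an optimal $(p,t)$. If $\Pr_p[a_i=b]=0$, optimality forces $t_i(b)=0$. The leader draws $a\sim p$, plays $a_1$, and recommends $a_i$ to each follower $i$. She pays $t_i(b)/\Pr_p[a_i=b]$ when $i$ obeys a recommendation $b$, and nothing otherwise. The constraints say that obedience is an equilibrium, and her utility in it is the objective value. ∎

**Theorem 4.2.** *For any number of players, an optimal commitment to a pure action, payments, and a signaling scheme can be found in polynomial time.*

*Proof.* For each leader action, solve (3) with $p$ restricted to outcomes that use this action. Both directions of the preceding proof respect the restriction. Take the best solution. ∎

*Proof of Theorem 3.2.* For each follower action $b$, solve (3) with $p$ restricted to $a_2=b$, and take the best solution. Any commitment to which the follower responds with $b$ gives a feasible point of the same value. Conversely, a solution always recommends $b$, so it needs no message. It makes $b$ a best response, and tiebreaking can only help the leader. ∎

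## 5 Bayesian Games

Finally, suppose that one player has a private type $\theta$, drawn from a known distribution $\pi$ on a finite set. The type affects only that player's utility.

### 5.1 Follower Types

Here the payments cannot depend on the follower's type. The corresponding result in [14] is obtained through a reduction from item pricing and is stated under an additional complexity assumption. Adapting the pricing construction of Guruswami et al. [11] directly avoids both.

**Theorem 5.1.** *With two players and follower types, the leader's problem is NP-hard, even with one leader action, and with or without signaling.*

*Proof Sketch.* The literals for which the leader pays should meet every clause, while each such literal costs her one extra unit. See Appendix B. ∎

### 5.2 Leader Types

The leader now commits, before learning her type, to a strategy for each type. She maximizes her expected utility over types. Followers learn about her type only through her messages, if there are any.

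**Theorem 5.2.** *With two players, leader types, and pure commitment, the leader's problem is NP-hard, with or without signaling.*

*Proof Sketch.* As in [5, 14], the actions of her types must form a small set that meets every constraint. See Appendix B. ∎

The mixed case is tractable in the following two settings.

**Theorem 5.3.** *With two players, leader types only, and no signaling, an optimal mixed commitment with payments can be found in polynomial time.*

**Theorem 5.4.** *With any number of players, leader types only, and signaling, an optimal mixed commitment with payments can be found in polynomial time.*

*Proof of Theorems 5.3 and 5.4.* Use variables $p(\theta,a)\ge0$ with $\sum_a p(\theta,a)=\pi(\theta)$. In (3), replace the first term of the objective by $\sum_{\theta,a}p(\theta,a)u_1^\theta(a)$, and put $p(a)=\sum_\theta p(\theta,a)$ in the constraints. The followers' utilities do not depend on $\theta$. So the proofs of Theorems 3.2 and 4.1 apply, with $p$ now the joint distribution of the type and the outcome. ∎

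## 6 Conclusion

The hardness of three-player sequential mixed commitment with payments follows from the sign of one bilinear expression and the fact that transfers cancel. The same cancellation gives a formula for three-player pure commitment. We have not settled sequential pure commitment with four or more players, which was left open in [14].

## A Deferred Proofs from Section 3

In both appendices, we add the clause $\{z,\bar z\}$ to $\varphi$ for each variable $z$. This preserves satisfiability, and $\varphi$ is now satisfiable exactly when some set of at most $N$ literals meets every clause. When $\varphi$ is satisfiable, $T$ denotes the set of true literals of a satisfying assignment.

*Proof of Theorem 3.3.* Each of the two followers chooses a literal or a clause. A follower who chooses a literal gets $0$. One who chooses a clause $C$ gets $1-N$ if the other chooses a literal in $C$, and $1$ otherwise. The leader has one action. She gets $1$ if the followers choose literals that are not opposite, and $0$ otherwise.

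Suppose $\varphi$ is satisfiable. Without payments, it is an equilibrium for both followers to mix uniformly over $T$, since a clause $C$ yields $1-|C\cap T|\le0$. The leader gets $1$.

Conversely, suppose she gets at least $1$. Then both supports consist of literals, no literal in one is opposite to a literal in the other, and no payment is made on the equilibrium path. Both followers get $0$. Each support therefore meets every clause, since otherwise the other follower could get at least $1$. In particular, Player 3's support contains a literal of each variable. So Player 2's support contains no opposite pair, and $\varphi$ is satisfiable. ∎

## B Deferred Proofs from Section 5

### B.1 Follower Types

*Proof of Theorem 5.1.* Let $m$ be the number of clauses. The follower has one type for each literal and one for each clause, all equally likely. He chooses either a literal or an action $\bot$, which gives both players $0$. Any literal gives the leader $2$. Type $\ell$ gets $0$ from the literal $\ell$, and type $C$ gets $-1$ from a literal in $C$. Every other combination of a type and a literal gives the follower $-2$. We show that the leader's utility, summed over types, can reach $3N+m$ exactly when $\varphi$ is satisfiable.

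If it is, she pays $1$ for each literal in $T$ and nothing else. With ties broken in her favor, type $\ell$ chooses $\ell$ and type $C$ chooses a literal in $C\cap T$. She receives $4N-N+m$.

Conversely, let $H=\{\ell:P(\ell)\ge1\}$, and suppose $H$ misses $k$ clauses.

- Against type $\ell$, total utility is at most $2$ and the follower gets at least $P(\ell)$. So the leader gets at most $2$, and at most $1$ if $\ell\in H$.
- Against type $C$, total utility is at most $1$ and the follower gets at least $0$. If $H$ misses $C$, he chooses no literal in $C$, and total utility is $0$.

Her sum is thus at most $4N-|H|+m-k$. If it reaches $3N+m$, then $|H|+k\le N$. Adding to $H$ one literal from each missed clause shows that $\varphi$ is satisfiable.

With one leader action, signaling only selects a payment function at random and reveals it to the follower. It therefore cannot raise the optimum. ∎

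### B.2 Leader Types

*Proof of Theorem 5.2.* The leader has $N$ equally likely types, and her actions are the literals. The follower chooses a clause or $\bot$. At $\bot$, every leader type gets $1$ and the follower gets $0$. At a clause $C$, the leader gets $0$, while the follower gets $-N$ if her literal is in $C$ and $1$ otherwise.

If $\varphi$ is satisfiable, her types play the $N$ literals of $T$, with no payments or messages. Each clause gives the follower at most $(-N+N-1)/N<0$. So he chooses $\bot$, and she gets $1$.

Otherwise, the at most $N$ literals that her types play miss some clause. The follower secures $1$ by choosing that clause regardless of any message. Total utility never exceeds $1$, so by (1) the leader gets at most $0$. ∎
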